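# Tight Bounds on Worst-Case Guarantees for Zero-Shot Learning with Randomly Drawn Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

For zero-shot learning with attributes, Mazzetto et al. (2022) found the smallest error that can be guaranteed on a fixed set of classes from the class-attribute matrix alone. We determine how far this guarantee improves when the classes are drawn at random from a pool of $k$ classes and the data distribution remains adversarial. There are matrices for which their lower bound tends to $1$ on almost every task, while a simple classifier has average error tending to $0$ under every consistent distribution. With $n$ attributes and uniformly drawn classes, the largest possible factor gained in accuracy is $(1+o(1))\,n/\log_2 n$. For arbitrary ways of drawing the classes it is $\Theta(\sqrt k)$, and a single distribution is always within a factor $2\sqrt k$ of the worst case for all tasks and priors at once. For binary tasks, the largest factor gained in advantage over guessing is $\Theta(\log k)$ as a function of $k$, and $n/2+O(\sqrt n)$ as a function of $n$.

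## 1 Introduction

Collecting labeled examples for every class of interest is rarely feasible. Zero-shot learning (ZSL) replaces the examples with descriptions. In the attribute-based setting, the description is a *class-attribute matrix*, which lists how often each binary attribute occurs in each class. The matrix says nothing about how attributes co-occur, so many data distributions are consistent with it.

Mazzetto et al. (2022) measured the cost of this ambiguity. They defined $Q$ as the largest Bayes error among the consistent distributions, and proved that $Q$ is exactly the best error a randomized classifier can guarantee. They also gave a closed form for two classes, and tabulated it over all pairs to predict which classes will be confused. For one fixed task, their result cannot be improved.

A zero-shot system, however, is meant to be reused on many sets of classes. The distribution of the items of a class stays the same whichever other classes it is compared with. When $Q$ is computed task by task, the adversary may change that distribution each time. This leads to our question: *if one data distribution has to serve for all tasks, how much better than $Q$ can a learner guarantee to do on average?*

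We call a distribution over tasks a *protocol*. The table shows the largest factor by which the best guarantee for a protocol can exceed the average of the per-task guarantees.

| Quantity | Parameter | Arbitrary protocol | Uniformly drawn classes |
|---|---|---|---|
| Accuracy | $n$ attributes | $2^{\Theta(n)}$ | $(1+o(1))\,n/\log_2 n$ |
| Accuracy | $k$ classes | $\Theta(\sqrt k)$ | at most $2\sqrt k$; $\Omega(\sqrt{k/\log k})$ infinitely often |
| Binary advantage | $n$ attributes | $n/2+O(\sqrt n)$ | at most $3$ |
| Binary advantage | $k$ classes | $\Theta(\log k)$ | at most $3$ |

**Contributions.**

1. We construct matrices on which the per-task bound rules out any useful accuracy, although nearly perfect average accuracy can be guaranteed (Section 4).
2. We find the largest gain for uniformly drawn classes, including the leading constant (Section 4.1).
3. We show that every matrix has one distribution that is least favorable for all tasks up to a factor $2\sqrt k$, and that this order is optimal (Section 4.2).
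4. We determine how closely one distribution can realize the whole table of pairwise bounds (Section 4.3).

## 2 Background and Related Work

The closest work is Mazzetto et al. (2022), whose model we adopt. Like other work on minimax classification under moment constraints (Farnia and Tse, 2016; Mazuelas et al., 2020), it treats one task at a time. Randomly drawn classes appear in the ZSL analysis of Palatucci et al. (2009), where each class has a deterministic attribute vector, and in episodic evaluation (Vinyals et al., 2016).

In economics, de Oliveira et al. (2026) study decisions based on sources with known marginals and unknown correlation. With two states, one correlation structure is worst for all decision problems, so guarantees add across problems (their Corollary 1 and Section 4.2). This rests on the existence of least upper bounds in the Blackwell order, which fails for three or more states (Bertschinger and Rauh, 2014). We are not aware of earlier tight bounds on the size of this failure. Section 4.2 gives such bounds.

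Our question also resembles universal set cover, where each element is assigned a covering set before the elements to be covered are known. The loss there is about the square root of the number of elements in the worst case (Jia et al., 2005), and logarithmic in the numbers of sets and elements for random inputs (Grandoni et al., 2013). Two ideas in our accuracy upper bounds come from that literature: separating the cheaply covered elements from the rest, and taking a union bound over all sets. Here a class has to be covered by a whole distribution with a prescribed mean, so we apply these ideas to minimax classifiers.

The $\Theta(\log k)$ result uses the tree embeddings of Fakcharoenphol et al. (2004) and the expander argument of Linial et al. (1995). Rounding along a tree was used by Kleinberg and Tardos (2002). The step we add is a rounding that preserves every attribute marginal exactly. The linear lower bound in $n$ cannot come from non-embeddability, since $\ell_\infty^n$ embeds in $L_1$ with distortion at most $\sqrt n$.

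## 3 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\mathrm{TV}$ for total variation distance. All proofs are in Appendix A.

Let $A\in[0,1]^{k\times n}$ be a class-attribute matrix with $k\ge2$ rows $a_1,\dots,a_k$. Let $\mathcal P_j$ be the set of probability mass functions (PMFs) on $\{0,1\}^n$ with mean $a_j$. A *consistent distribution* is a tuple
$$p=(p_1,\dots,p_k)\in\mathcal P(A):=\mathcal P_1\times\dots\times\mathcal P_k,$$
where $p_j$ is the law of the attribute vector in class $j$. Attribute detectors are assumed to be perfect.

A *task* is a nonempty set $T\subseteq[k]$ of equally likely classes. A classifier for $T$ is a row-stochastic matrix $W$, where $W_{v,j}$ is the probability of answering $j\in T$ on input $v\in\{0,1\}^n$. Its error is
$$\varepsilon_T(W,p)=1-\frac1{|T|}\sum_{j\in T}\sum_v W_{v,j}\,p_j(v).$$
Define
$$S_p(T)=\sum_v\max_{j\in T}p_j(v),\qquad S(T)=\min_{p\in\mathcal P(A)}S_p(T).$$
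The Bayes error under $p$ is $1-S_p(T)/|T|$. The bound of Mazzetto et al. for the rows in $T$ is therefore
$$Q(T)=1-S(T)/|T|.$$

For two classes, $S_p(\{j,j'\})=1+\mathrm{TV}(p_j,p_{j'})$. Theorem 4.2 of Mazzetto et al. states that
$$Q(\{j,j'\})=\tfrac12\big(1-d(j,j')\big),\qquad d(j,j'):=\|a_j-a_{j'}\|_\infty. \tag{1}$$

## 4 Guarantees for Zero-Shot Learning with Randomly Drawn Classes

A *protocol* $\mu$ is a distribution over tasks of a common size $r\ge2$. It is *uniform* if all $r$-subsets of $[k]$ are equally likely. The learner chooses a classifier $W^T$ for every task. The adversary sees these classifiers and chooses $p$. Then $T\sim\mu$ is drawn. The best guarantee is
$$Q_\mu:=\min_{(W^T)}\ \max_{p\in\mathcal P(A)}\mathbb E_T\,\varepsilon_T(W^T,p)=1-\frac1r\min_{p\in\mathcal P(A)}\mathbb E_T\,S_p(T). \tag{2}$$
The equality is the minimax theorem, since both strategy sets are polytopes and the payoff is affine in each argument.

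We compare $Q_\mu$ with the average per-task bound $\bar Q_\mu:=\mathbb E_T\,Q(T)$. The *gain* of the protocol is
$$G(A,\mu):=\frac{1-Q_\mu}{1-\bar Q_\mu}=\frac{\min_p\mathbb E_T\,S_p(T)}{\mathbb E_T\,S(T)}\ \ge 1 .$$

**Example.** Consider $m$ groups of $w=2^b$ classes each. Every group has its own block of $b$ attributes. These identify the class within that group, and occur with frequency $1/2$ in all other groups. Formally, the classes of the *block matrix* $B_{m,b}$ are the pairs $(s,x)\in[m]\times\{0,1\}^b$. Row $(s,x)$ equals $x$ on block $s$ and $1/2$ elsewhere. Thus $k=mw$ and $n=mb$.

A vector $v=(v^1,\dots,v^m)$ is *compatible* with $(s,x)$ if $v^s=x$. The *compatibility rule* answers a uniformly random compatible class of $T$, and answers arbitrarily if there is none. This is maximum likelihood under attribute independence, and it uses only the rows in $T$.

In the *antipodal protocol*, each group independently contributes a uniformly random string and its complement, so $r=2m$.

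**Proposition 4.1.** *Let $A=B_{m,b}$.*

*(a) Under the antipodal protocol, every task has $Q(T)=1-1/m$, whereas*
$$1-Q_\mu\ \ge\ \frac{w}{2m}\Big(1-\big(1-\tfrac2w\big)^m\Big)\ \ge\ 1-\frac{m-1}{w}.$$

*(b) Under the uniform protocol with $r=mL\le k$, for every $\theta\in(0,1]$,*
$$Q_\mu\le\frac rw,\qquad 1-\bar Q_\mu\le\frac1m\Big(1+\theta+\frac{2\ln(2mb)}{\theta L}\Big).$$

*The compatibility rule achieves both bounds on $Q_\mu$.*

For instance, take $m=20$ and $b=11$, so there are $220$ attributes. On each antipodal task, no classifier can guarantee an error below $95\%$. Yet under every consistent distribution, the compatibility rule has average error below $1\%$. An adversary who knows the task can make the irrelevant attributes imitate the competing classes. An adversary who moves first does not know which classes to imitate.

### 4.1 Uniformly Drawn Classes

When the classes are drawn uniformly, the number of attributes limits the gain, however large the pool and the tasks are. Block matrices attain the limit asymptotically.

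**Theorem 4.2.** *The supremum of $G(A,\mu)$ over all matrices with $n$ attributes and all uniform protocols is*
$$(1+o(1))\,\frac{n}{\log_2 n}\qquad(n\to\infty).$$
*This value is attained asymptotically by instances with $\bar Q_\mu\to1$ and $Q_\mu\to0$.*

By Markov's inequality, these instances have $Q(T)=1-o(1)$ on all but a vanishing fraction of the tasks. For the upper bound, we average the optimal classifiers into one score for each class. On a typical task, these scores can be rescaled into a classifier with a per-task guarantee.

### 4.2 Arbitrary Protocols

To bound the gain of every protocol, we find one distribution that is hard for every task. For a Markov kernel $K$ on $\{0,1\}^n$, let $q_jK$ be the law of its output when the input has law $q_j$.

**Theorem 4.3.** *For every $A$ there are $p^\circ\in\mathcal P(A)$ and a Markov kernel $K$ such that, pointwise,*
$$p^\circ_j\le 2\sqrt k\;q_jK\qquad\text{for all } q\in\mathcal P(A),\ j\in[k]. \tag{3}$$
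*Consequently $S_{p^\circ}(T)\le2\sqrt k\,S(T)$ for every task, and $G(A,\mu)\le2\sqrt k$ for every protocol.*

*Conversely, for every $k\ge2$ some matrix and protocol have gain at least $\sqrt k/5$. For infinitely many $k$, some matrix and uniform protocol have gain $\Omega(\sqrt{k/\log k})$.*

Inequality (3) also covers arbitrary priors and nonnegative utilities. Whatever the true distribution is, a learner can pass the observation through $K$ and then act optimally for $p^\circ$. This earns at least a $1/(2\sqrt k)$ fraction of the optimal utility under $p^\circ$. The proof uses only that each $\mathcal P_j$ is compact and convex, so it applies to arbitrary finite information sources with known marginals.

The next statement shows that uniformity is essential in Theorem 4.2.

**Proposition 4.4.** *For $n\ge4$, the supremum of $G(A,\mu)$ over all matrices with $n$ attributes and all protocols lies between $(3/2)^{\lfloor n/4\rfloor}$ and $2^n$.*

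### 4.3 Binary Classification

On a pair of classes, guessing already has accuracy $1/2$, so we compare advantages over guessing. For a protocol on pairs with $\bar Q_\mu<1/2$, equations (1) and (2) give
$$D(A,\mu):=\frac{1/2-Q_\mu}{1/2-\bar Q_\mu}=\frac{\min_p\mathbb E_\mu\,\mathrm{TV}(p_j,p_{j'})}{\mathbb E_\mu\, d(j,j')}.$$
If one distribution attained all the pairwise bounds, this ratio would always be $1$.

**Theorem 4.5.** *There is an absolute constant $C$ such that every $A$ has a consistent $p$ with*
$$\mathrm{TV}(p_j,p_{j'})\le C\log k\cdot d(j,j')\qquad\text{for all } j,j'.$$
*Hence $D(A,\mu)\le C\log k$. For the uniform protocol, $D(A,\mu)\le3$.*

*Conversely, for every $\epsilon\in(0,1/2)$ and all large $k$, there are a matrix and a protocol on pairs such that $Q_\mu\le\epsilon$, while every pair that can be drawn has $1/2-O_\epsilon(1/\log k)\le Q(T)<1/2$.*

Thus the pairwise table can mark a collection of pairs as nearly indistinguishable, although under every consistent distribution almost all of those pairs are easy.

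As a function of the number of attributes, we obtain the leading constant.

**Theorem 4.6.** *The supremum of $D(A,\mu)$ over all matrices with $n$ attributes and all protocols on pairs lies between $(n+1)/2$ and $n/2+2\sqrt n$. Moreover, there is an explicit family of PMFs $(p_a)_{a\in[0,1]^n}$, with $p_a$ of mean $a$, such that*
$$\mathrm{TV}(p_a,p_{a'})\le\big(n/2+2\sqrt n\big)\,\|a-a'\|_\infty\qquad\text{for all } a,a'. \tag{4}$$

By (1), the guarantee for a fixed pair is that of its best single attribute. For a random pair, the advantages of all $n$ attributes can add up. In our example the attributes have very different frequencies, and the classifier decides by the rarest one that is present.

## 5 Conclusions, Limitations, and Future Work

The bound $Q$ is exact for one task, but its average over tasks can be very far from the best guarantee on the average error. We determined the largest possible gap for multiclass and binary tasks, with the leading constant in two cases.

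Some gaps remain. For uniform protocols, our bounds in terms of $k$ differ by a factor of order $\sqrt{\log k}$. We do not know the base of the exponential in Proposition 4.4. The distribution in Theorem 4.3 comes from a game of size exponential in $n$, and we give no efficient construction. Our examples are synthetic, and the one in Theorem 4.6 uses exponentially rare attributes. We have not measured the gain on benchmark data.

### Broader Societal Impacts

A guarantee on the average over tasks does not protect any particular task. It also fails if the data can be chosen after the task is known. In those situations, $Q(T)$ remains the appropriate bound.

## A Deferred Proofs

Besides the minimax theorem and (1), we use three published results.

**(F1)** If $X$ is the sum of a uniform sample without replacement from a list of numbers in $[0,1]$, then $\mathbb E e^{\theta X}\le\exp\big((e^\theta-1)\mathbb EX\big)$ for $\theta\ge0$. This combines Theorem 4 of Hoeffding (1963) with the usual bound for independent samples.

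**(F2)** For every metric $d$ on at most $k$ points, there is a random ultrametric $\rho\ge d$ with $\mathbb E\rho(j,j')\le C\log k\cdot d(j,j')$ for all pairs, where $C$ is an absolute constant (Fakcharoenphol et al., 2004).

**(F3)** For every $\epsilon>0$ there is $\Delta\ge3$ such that, for all large $k$, some $\Delta$-regular graph on $k$ vertices has second largest adjacency eigenvalue at most $\epsilon\Delta$ (Friedman, 2008).

### Proof of Proposition 4.1

**Per-task bounds.** For a task $T$, let $T_s=\{x:(s,x)\in T\}$ and
$$N=\max_{s\in[m],\ i\in[b],\ c\in\{0,1\}}\big|\{x\in T_s:x_i=c\}\big|.$$
We claim that $S(T)\le2N$.

Write the strings of $T_s$ as the rows of a table. Each column has at most $N$ zeros and at most $N$ ones. Filling each column separately, we extend the table to $2N$ rows so that every column has exactly $N$ ones. Let $\nu_s$ be the law of a uniformly random row. All its marginals are $1/2$, and $\nu_s(x)\ge1/(2N)$ for $x\in T_s$.

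Put $\nu=\nu_1\otimes\dots\otimes\nu_m$. For $(s,x)\in T$, let $p_{(s,x)}$ be $\nu$ conditioned on $v^s=x$. This PMF has the required mean and is at most $2N\nu$ pointwise. Summing over $v$ proves the claim.

An antipodal task has $N=1$. It also contains two classes whose supports are disjoint under every consistent distribution. So $S(T)=2$ and $Q(T)=1-1/m$.

For a uniform task, $N$ is the maximum of $2mb$ hypergeometric variables, each of mean $L/2$. By Jensen's inequality and (F1),
$$e^{\theta\,\mathbb EN}\le 2mb\,\exp\big((e^\theta-1)L/2\big).$$
Since $e^\theta-1\le\theta+\theta^2$ on $(0,1]$, we get $\mathbb ES(T)\le L(1+\theta)+2\ln(2mb)/\theta$. Dividing by $r=mL$ gives the bound on $1-\bar Q_\mu$.

**The compatibility rule.** Fix a consistent $p$. Draw $T\sim\mu$, then $j$ uniformly from $T$, then $v\sim p_j$. All tasks have the same size and $p_j$ does not depend on $T$. Hence, given $(j,v)$, the task has law $\mu(\cdot\mid j\in T)$. Almost surely, $v$ is compatible with $j$, with no other class in the group of $j$, and with exactly one class in each other group.

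Let $X$ be the number of these $m-1$ other classes that lie in $T$. The rule is correct with probability $1/(1+X)$.

Under the antipodal protocol, $X$ is binomial with parameters $m-1$ and $2/w$. Therefore
$$\mathbb E\Big[\frac1{1+X}\ \Big|\ j,v\Big]=\frac w{2m}\Big(1-\big(1-\tfrac2w\big)^m\Big). \tag{5}$$
This is at least $1-(m-1)/w$, because $1/(1+X)\ge1-X/2$ for integers $X\ge0$.

Under the uniform protocol, the error is at most $\mathbb EX=(m-1)\frac{r-1}{k-1}\le r/w$. ∎

### Proof of Theorem 4.2

**Upper bound.** Let $(W^T)$ be optimal in (2), and define
$$h_j(v)=\mathbb E\big[W^T_{v,j}\mid j\in T\big]\in[0,1],\qquad \gamma_j=\min_{p_j\in\mathcal P_j}\sum_v h_j(v)p_j(v).$$
Each class lies in $T$ with probability $r/k$, and the adversary chooses each $p_j$ separately. Hence
$$\frac rk\sum_{j\in[k]}h_j(v)=1\quad\text{for every } v,\qquad\qquad \frac rk\sum_{j\in[k]}\gamma_j=r(1-Q_\mu). \tag{6}$$

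Fix $u\ge1$. Call $T$ *good* if $\sum_{j\in T}h_j(v)\le u+1$ for all $v$. For a good task and any consistent $p$,
$$(u+1)\,S_p(T)\ge\sum_v\sum_{j\in T}h_j(v)p_j(v)\ge\sum_{j\in T}\gamma_j. \tag{7}$$

Now condition on $j\in T$ and fix $v$. By (6), the sum $X=\sum_{j'\in T\setminus\{j\}}h_{j'}(v)$ has mean at most $\frac{r-1}{k-1}\cdot\frac kr\le1$. Markov's inequality and (F1) with $\theta=\ln u$ give $\Pr[X\ge u]\le(e/u)^u$. Since $h_j(v)\le1$, a union bound over $v$ yields
$$\Pr[T\text{ is good}\mid j\in T]\ge1-\beta,\qquad\beta:=2^n(e/u)^u.$$
Together with (6) and (7), this shows
$$(u+1)\,\mathbb ES(T)\ge\sum_j\gamma_j\Pr[j\in T,\ T\text{ is good}]\ge(1-\beta)\,r(1-Q_\mu).$$
Thus $G(A,\mu)\le(u+1)/(1-\beta)$ whenever $\beta<1$.

For fixed $\delta>0$, take $u=(1+\delta)n/\log_2n$. Then $\log_2\beta=n-u\log_2(u/e)=-(\delta-o(1))n$, so $\beta\to0$. The estimate does not depend on $k$, $r$ or $A$, and $\delta$ is arbitrary.

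**Lower bound.** Let
$$b=\lceil\log_2n+2\log_2\log_2n\rceil,\qquad m=\lfloor n/b\rfloor,\qquad L=b^2,\qquad\theta=b^{-1/2}.$$
Pad $B_{m,b}$ to $n$ columns with zeros, which changes neither $Q_\mu$ nor $\bar Q_\mu$. For large $n$ we have $L\le w$ and $\ln(2mb)\le b$. Also $r\le nb$ and $w\ge n\log_2^2n$. Proposition 4.1(b) gives
$$Q_\mu\le\frac{b}{\log_2^2n}\to0,\qquad 1-\bar Q_\mu\le\frac{1+3/\sqrt b}{m}\to0.$$
The gain is at least $(1-o(1))m=(1-o(1))\,n/\log_2n$. ∎

### Proof of Theorem 4.3

**Upper bound.** Let $\tau=1/\sqrt k$, and let $\mathcal C_j=\{\pi q_j:\pi\in[0,1],\ q_j\in\mathcal P_j\}$. This set is compact and convex. For a classifier $W$ on $[k]$ and $\eta\in\prod_j\mathcal C_j$, put
$$\Phi(W,\eta)=\sum_j\sum_v(W_{v,j}-\tau)\,\eta_j(v).$$
By the minimax theorem there is a saddle point $(W^*,\eta^*)$, where $W$ maximizes and $\eta$ minimizes. Its value is at most $0$, because $\eta=0$ is feasible. Write $\eta_j^*=\pi_jp^\circ_j$ with $p^\circ_j\in\mathcal P_j$, choosing $p_j^\circ$ arbitrarily if $\pi_j=0$. Since $W^*$ is a best response to $\eta^*$,
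$$\sum_v\max_j\eta^*_j(v)=\Phi(W^*,\eta^*)+\tau\sum_j\pi_j\le\sqrt k. \tag{8}$$

Let $\gamma_j=\min_{q_j\in\mathcal P_j}\sum_vW^*_{v,j}q_j(v)$, and let $U=\{j:\gamma_j<\tau\}$. For $j\in U$, the minimum over $\mathcal C_j$ of the $j$-th summand of $\Phi(W^*,\cdot)$ is $\gamma_j-\tau<0$. It can be attained only with $\pi=1$. Since $\eta^*$ is a best response, $\pi_j=1$ for all $j\in U$. By (8), there is therefore a PMF $\nu$ with $p^\circ_j\le\sqrt k\,\nu$ for all $j\in U$.

Define
$$K(v'\mid v)=\tfrac12\,\nu(v')+\tfrac12\sum_jW^*_{v,j}\,p^\circ_j(v'),$$
and let $q\in\mathcal P(A)$. If $j\in U$, then $q_jK\ge\nu/2\ge p_j^\circ/(2\sqrt k)$. If $j\notin U$, then $q_jK\ge\gamma_jp_j^\circ/2\ge p^\circ_j/(2\sqrt k)$. This proves (3).

For any task it follows that
$$S_{p^\circ}(T)\le2\sqrt k\sum_{v'}\sum_v\max_{j\in T}q_j(v)\,K(v'\mid v)=2\sqrt k\,S_q(T).$$
Minimizing over $q$ gives $S_{p^\circ}(T)\le2\sqrt k\,S(T)$. Averaging over $T$ bounds the gain.

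**Lower bounds.** Let $m=2^{b-1}$ be the largest power of two with $2m^2\le k$, so that $k<8m^2$. The matrix $B_{m,b}$ has $w=2m$ and $2m^2$ classes. Add classes that are never drawn until there are $k$. By Proposition 4.1(a), the antipodal protocol has gain at least
$$m\big(1-(1-1/m)^m\big)\ge(1-1/e)\sqrt{k/8}\ge\sqrt k/5.$$

For uniform protocols, let $b$ be large and take $m=\lfloor2^{b-1}/b\rfloor$, $L=b$ and $\theta=1$. Proposition 4.1(b) gives $Q_\mu\le1/2$ and $1-\bar Q_\mu\le4/m$. The gain is at least $m/8$, which is $\Omega(\sqrt{k/\log k})$ because $k=m2^b$. ∎

### Proof of Proposition 4.4

The upper bound follows from $S_p(T)\le2^n$ and $S(T)\ge1$.

For the lower bound, let $c=\lfloor n/4\rfloor$. A class is a $c$-tuple of classes of $B_{2,2}$. Its row is the concatenation of their rows, padded with zeros. A task is a product of $c$ independent antipodal tasks, so it has $4^c$ classes. Taking products of the least favorable distributions of the factors shows that $S(T)\le2^c$. Hence $1-\bar Q_\mu\le2^{-c}$.

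Apply the compatibility rule independently in each factor. Given the true class and the whole attribute vector, the $c$ factors of the task are still independent. By (5), each factor is answered correctly with probability $3/4$. Thus $1-Q_\mu\ge(3/4)^c$. ∎

### Proof of Theorem 4.5

We first show that ultrametrics can be realized without loss. Here distinct points are allowed to be at distance zero.

**Lemma A.1.** *If $\rho$ is an ultrametric on $[k]$ with $\rho\ge d$, then some $p\in\mathcal P(A)$ satisfies $\mathrm{TV}(p_j,p_{j'})\le\rho(j,j')$ for all $j,j'$.*

*Proof.* Since $d\le1$, we may replace $\rho$ by $\min(\rho,1)$. Let $0=t_0<\dots<t_h=1$ include all values of $\rho$. Let $C_s(j)=\{j':\rho(j,j')\le t_s\}$. These sets form nested partitions, and each $C_s(j)$ has $d$-diameter at most $t_s$.

Set $y_h(j)=0\in\mathbb R^n$. For $s=h-1,\dots,0$, define, with coordinatewise minima,
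$$y_s(j)=\min\Big\{y_{s+1}(j)+(t_{s+1}-t_s)\mathbf 1,\ \min_{j'\in C_s(j)}a_{j'}\Big\}.$$
The vector $y_s(j)$ depends only on $s$ and $C_s(j)$. We claim that
$$y_s(j)\le a_{j'}\le y_s(j)+t_s\mathbf 1\qquad\text{for all } j'\in C_s(j). \tag{9}$$
This is clear for $s=h$. For $s<h$, the left inequality holds by definition. For the right one, both terms in the outer minimum are at least $a_{j'}-t_s\mathbf 1$: the first by (9) at level $s+1$, and the second by the diameter bound.

By (9), $y_0(j)=a_j$. By the definition of $y_s$ and (9) at level $s+1$,
$$u_s(j):=\frac{y_s(j)-y_{s+1}(j)}{t_{s+1}-t_s}\in[0,1]^n.$$
Let $p_j$ be the mixture, with weights $t_{s+1}-t_s$, of the product PMFs with means $u_s(j)$. Its mean telescopes to $a_j$. If $\rho(j,j')=t_{s_0}$, the components of $p_j$ and $p_{j'}$ coincide for all $s\ge s_0$. The other components have total weight $t_{s_0}$. ∎

**Upper bounds.** Merge identical rows, apply the lemma to the random ultrametric of (F2), and average the resulting distributions. The average is consistent. By convexity, it satisfies $\mathrm{TV}(p_j,p_{j'})\le C\log k\cdot d(j,j')$.

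For the uniform protocol, fix a class $c$ and put $\rho_c(j,j')=2\max\{d(j,c),d(j',c)\}$ for $j\ne j'$. This is an ultrametric that dominates $d$. Let $j,j',c$ be independent and uniform, and let $x\ge y\ge z$ be their three mutual distances. By symmetry and the triangle inequality $x\le y+z$,
$$\mathbb E\rho_c(j,j')\le2\,\mathbb E\,\frac{2x+y}3\le\mathbb E(x+y+z)=3\,\mathbb E\,d(j,j').$$
For some $c$, the lemma thus gives $p$ with $\mathbb E\,\mathrm{TV}(p_j,p_{j'})\le3\,\mathbb E\,d(j,j')$. Conditioning on $j\ne j'$ multiplies both sides by the same factor.

**Lower bound.** Let $H$ be the graph from (F3), with path metric $d_H$, and let $R=\lfloor\frac12\log_\Delta k\rfloor$. Index both classes and attributes by vertices, and set
$$A_{j,i}=\min\{1,\ d_H(j,i)/R\}.$$
Let $\mu$ be uniform on the edges. Every edge has $d(j,j')=1/R$, so its per-task bound is $\frac12-\frac1{2R}$.

Fix any consistent $p$. If $d_H(j,j')\ge R$, then attribute $j$ never occurs in class $j$ and always occurs in class $j'$. In that case $\mathrm{TV}(p_j,p_{j'})=1$. At most $\Delta^R\le\sqrt k$ vertices are at distance less than $R$ from a given vertex. So for independent uniform $j,j'$,
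$$\mathbb E_{\rm ind}\,\mathrm{TV}(p_j,p_{j'})\ge1-k^{-1/2}.$$

The eigenvalue bound gives $\mathbb E_\mu(f(j)-f(j'))^2\ge(1-\epsilon)\,\mathbb E_{\rm ind}(f(j)-f(j'))^2$ for every $f:[k]\to\mathbb R$. Apply it to $f(j)=\mathbf 1[p_j(v)>t]$, integrate over $t\in[0,1]$, and sum over $v$. We obtain
$$\mathbb E_\mu\,\mathrm{TV}(p_j,p_{j'})\ge(1-\epsilon)(1-k^{-1/2}).$$
By (2), $Q_\mu\le\frac12(\epsilon+k^{-1/2})\le\epsilon$ for large $k$. ∎

### Proof of Theorem 4.6

**Lower bound.** Fix an integer $R\ge3$, and let $N_i=R^{n-i}$ and $\delta=1/N_1$. The classes are the grid points $x\in\prod_{i=1}^n\{0,\dots,N_i\}$, and class $x$ has row $\delta x$. With $\kappa=1-1/(R-1)$,
$$N_i-\sum_{l>i}N_l\ge\kappa N_i\qquad\text{for all } i. \tag{10}$$

The protocol draws opposite corners of a random grid cell. Precisely, let $z_i$ be uniform on $\{0,\dots,N_i-1\}$ and let $\xi_i$ be a fair bit, all independent. The task consists of $x=z+\xi$ and $x'=z+\mathbf 1-\xi$. Then $d(x,x')=\delta$. Put $\sigma_i=2\xi_i-1$ for $i\in[n]$, and $\sigma_0=-\sigma_1$.

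Fix a consistent $p$. For $i\in[n]$, let $F_i(x)$ be the probability under $p_x$ that $i$ is the largest index with $v_i=1$. Let $F_0(x)=p_x(0)$. These $n+1$ events partition $\{0,1\}^n$, so
$$2\,\mathrm{TV}(p_x,p_{x'})\ge\sum_{i=0}^n\sigma_i\big(F_i(x)-F_i(x')\big).$$
The pair $(x',-\sigma)$ has the same law as $(x,\sigma)$. Hence
$$\mathbb E\,\mathrm{TV}(p_x,p_{x'})\ge\sum_{i=0}^n\mathbb E[\sigma_iF_i(x)]. \tag{11}$$

Write $x^{i\to t}$ for $x$ with coordinate $i$ replaced by $t$. For $i\ge1$, the other coordinates of $x$ are independent of $(z_i,\xi_i)$, and the average over $(z_i,\xi_i)$ telescopes:
$$\mathbb E[\sigma_iF_i(x)]=\frac1{2N_i}\,\mathbb E\big[F_i(x^{i\to N_i})-F_i(x^{i\to0})\big].$$
The marginal constraints force $F_i(x^{i\to0})=0$. With a union bound, they also give $F_i(x^{i\to N_i})\ge\delta N_i-\delta\sum_{l>i}N_l$. By (10), this term of (11) is at least $\kappa\delta/2$.

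In the same way,
$$\mathbb E[\sigma_0F_0(x)]=\frac1{2N_1}\,\mathbb E\big[F_0(x^{1\to0})-F_0(x^{1\to N_1})\big]\ge\frac{\kappa\delta}2,$$
because $F_0(x^{1\to N_1})=0$ and $F_0(x^{1\to0})\ge1-\delta\sum_{l>1}N_l\ge\kappa$.

Thus (11) gives $D(A,\mu)\ge\kappa(n+1)/2$. Letting $R\to\infty$ proves the lower bound.

**Upper bound.** It suffices to prove (4). For $n<4$, product PMFs satisfy it, since their distance is at most $n\|a-a'\|_\infty$. Let $n\ge4$ and $\theta=1/\sqrt n\le1/2$. For $t,t'\in[0,1]$, define
$$\phi_{t,t'}(x)=\begin{cases}\theta\,\mathbf 1[x>\theta t] & \text{if } x<\theta,\\ x&\text{if } \theta\le x\le1-\theta,\\ 1-\theta\,\mathbf 1[1-x>\theta t'] & \text{if } x>1-\theta.\end{cases}$$
To sample from $p_a$, draw $t$ and $t'$ independently and uniformly. Then draw independent bits with means $\phi_{t,t'}(a_i)$.

The function $\phi_{t,t'}$ is nondecreasing, and $\mathbb E\phi_{t,t'}(x)=x$. So $p_a$ has mean $a$ and $\mathrm{TV}(p_a,p_{a'})\le\|a-a'\|_1$. In particular, $a\mapsto p_a$ is continuous.

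The hyperplanes $a_i=\theta$, $a_i=1-\theta$ and $a_i=a_l$ for $i\ne l$ cut the open cube into cells. On each cell, $p_a$ is a product of three PMFs, on the low, middle and high coordinates. The formulas below show that each factor is polynomial in $a$. We will prove that inside each cell, the derivative in any direction $\sigma\in\{\pm1\}^n$ satisfies
$$\|\partial_\sigma p_a\|_1\le n+\theta n+\frac5{2\theta}=n+\tfrac72\sqrt n. \tag{12}$$
By convexity, (12) extends to $\sigma\in[-1,1]^n$. A segment whose endpoints lie in cells meets the hyperplanes in finitely many points. Integrating along it gives (4) for such endpoints, and continuity gives (4) everywhere.

By the product rule, the left side of (12) is at most the sum of the corresponding norms for the three factors. In each case below, $m$ denotes the number of coordinates of the factor.

*Middle coordinates.* The bits are independent, with means $a_i\in[\theta,1-\theta]$. By Cauchy–Schwarz, the norm of the derivative is
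$$\mathbb E\Big|\sum_i\sigma_i\frac{v_i-a_i}{a_i(1-a_i)}\Big|\le\sqrt{\frac{2m}\theta}\le m+\frac1{2\theta}.$$

*Low coordinates.* Relabel them so that $\theta>a_1>\dots>a_m>0$, and write $\bar\theta=1-\theta$. Let $P_i$ be the law in which the first $i$ bits are independent with mean $\theta$ and the others are zero. The factor equals
$$P_0+\sum_{i=1}^m\frac{a_i}\theta\,(P_i-P_{i-1}).$$
Let $E_0=P_0$, and for $i\ge1$ let $E_i$ be $P_i$ conditioned on $v_i=1$. The PMFs $E_0,\dots,E_m$ have disjoint supports, and $P_i=\theta E_i+\bar\theta P_{i-1}$. The derivative is therefore
$$\sum_{i=1}^m\sigma_i(E_i-P_{i-1})=\sum_{l=1}^m(\sigma_l-\theta\zeta_l)E_l-\zeta_0E_0,\qquad \zeta_l:=\sum_{i=l+1}^m\bar\theta^{\,i-1-l}\sigma_i .$$
Since $|\zeta_l|\le1/\theta$, its norm equals
$$m-\theta\sum_{l=1}^m\sigma_l\zeta_l+|\zeta_0|.$$
We have $\zeta_m=0$ and $\zeta_{l-1}=\sigma_l+\bar\theta\zeta_l$. Squaring gives $\zeta_{l-1}^2\le1+2\bar\theta\sigma_l\zeta_l+\zeta_l^2$. Summing over $l$,
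$$0\le\zeta_0^2\le m+2\bar\theta\sum_{l=1}^m\sigma_l\zeta_l .$$
As $\bar\theta\ge1/2$, this implies $-\sum_l\sigma_l\zeta_l\le m$. The norm is thus at most $m+\theta m+1/\theta$.

*High coordinates.* Complementing the bits reduces this case to the previous one.

Adding the three bounds proves (12). ∎
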